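# The memory complexity of online entropic optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online variants of the Sinkhorn algorithm estimate entropic-regularised optimal transport (OT) from streams of samples, and compression limits the number of samples they retain. For general costs, existing guarantees require this number to be polynomial in $1/\delta$, where $\delta$ is the accuracy. We determine how many points are really needed. First, for every cost with values in $[0,1]$ and every regularisation $\epsilon\le1$, we give a one-pass algorithm that stores
$$\log_3\log(1/\delta)+O(1/\epsilon)$$
points and uses $O_\epsilon(\delta^{-2})$ samples and operations. It requires no smoothness and has no dependence on the dimension. Secondly, we show that the double logarithm and its base $3$ are optimal, even with unlimited samples and time, and that the order $1/\epsilon$ is optimal when $\delta\le e^{-1/\epsilon}$. The lower bound extends to arbitrary encodings of the data. For a black-box cost on $d$-bit points, with $\epsilon$ fixed and $d\ge\log^2(1/\delta)$, the optimal memory of a polynomial-time algorithm is $(1+o(1))\,d\log_3\log(1/\delta)$ bits.

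## 1 Introduction

Entropic OT is a standard way to compare probability distributions, largely because the Sinkhorn algorithm computes it efficiently for finitely supported measures [Cuturi, 2013; Peyré and Cuturi, 2019]. When the distributions are accessible only through samples, memory becomes an obstacle. The marginal constraints couple all the samples to each other, and averaging the solutions of small problems leaves a bias.

Mensch and Peyré [2020] introduced online Sinkhorn to remove this bias. It represents the dual potentials as kernel mixtures supported on all past samples. Wang, Poon and Shardlow [2023] compress these mixtures by matching moments, and they leave the compression of non-smooth costs such as $\|x-y\|_1$ open. Their work raises a basic question: how much of the stream must any algorithm remember?

**Contributions.** We answer this question for bounded costs that are accessed by evaluation.

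- We show that $\log_3\log(1/\delta)+O(1/\epsilon)$ stored points suffice, at the optimal sample rate $\delta^{-2}$. This covers the OT value, the potentials at a given point, and integrals against the optimal plan (Theorem 3).
- We prove matching lower bounds for adaptive algorithms with unlimited time and numerical memory (Theorem 1).
- We prove that other ways of encoding the samples cannot improve the leading term (Theorem 5).

## 2 Entropic OT from a stream

### 2.1 The Sinkhorn equations

Let $\alpha,\beta$ be probability measures on standard Borel spaces $\mathcal X,\mathcal Y$, let $C:\mathcal X\times\mathcal Y\to[0,1]$ be measurable, and let $0<\epsilon\le1$. Define
$$\mathrm{OT}_\epsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int C\,d\pi+\epsilon\,\mathrm{KL}(\pi,\alpha\otimes\beta).$$

We treat the two sides together. Put $\mathcal Z=\mathcal X\sqcup\mathcal Y$ and $\mu=(\alpha+\beta)/2$, and let $\sigma$ equal $1$ on $\mathcal X$ and $-1$ on $\mathcal Y$. Set $K(x,y)=K(y,x)=2e^{-C(x,y)/\epsilon}$, with $K=0$ for two points on the same side. Unless stated otherwise, kernels act as integral operators with respect to $\mu$. By symmetry,
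$$\int\sigma\,h\,Kh\,d\mu=0\quad\text{for every bounded }h.\tag{1}$$
The fixed-point equations of the Sinkhorn algorithm become
$$w\cdot Kw=1\quad\text{on }\mathcal Z,\tag{2}$$
and $f=\epsilon\log w$ contains both potentials. We use the following standard facts [Peyré and Cuturi, 2019; Nutz, 2021].

- **(F1)** Equation (2) has a solution with $f$ bounded, unique up to adding a multiple of $\sigma$ to $f$. The optimal plan has density $w(x)w(y)e^{-C(x,y)/\epsilon}$, and $\mathrm{OT}_\epsilon=2\int f\,d\mu$.
- **(F2)** The value is convex in each marginal, with subgradient $f$. Since $f$ oscillates by at most $1$ on each side, the value is $1$-Lipschitz in each marginal for total variation.
- **(F3)** On finite spaces, the gradient of the value with respect to $C$ is the optimal plan.

Throughout, $0<\delta\le1/20$, $\Lambda=\log(1/\delta)$ and $\kappa=e^{-1/\epsilon}$. Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

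### 2.2 Memory complexity

A *$k$-register algorithm* has $k$ registers, each holding one point. It can overwrite a register with a fresh sample from $\alpha$ or $\beta$, and it can evaluate $C$ on two stored points. It has no other access to the points. It may be randomised and adaptive, and it may perform any computation on the costs it has seen. Adar and Fischer [2023] study a similar restriction in distribution testing.

Let $k^*(\epsilon,\delta)$ be the least $k$ for which some $k$-register algorithm, on every instance, estimates $\mathrm{OT}_\epsilon$ within $\delta$ with probability at least $2/3$.

**Theorem 1.** *There are absolute constants $c_1,c_2,c_3>0$ such that*
$$k_0\le k^*(\epsilon,\delta)\le\log_3\Lambda+c_3/\epsilon,$$
*where*
$$k_0=\Big\lfloor\max\big\{\log_3\Lambda-\log_3\log\Lambda,\ c_1\min(1/\epsilon,\Lambda)\big\}-c_2\Big\rfloor .$$
*In particular, $k^*=(1+o(1))\log_3\log(1/\delta)$ as $\delta\to0$ with $\epsilon$ fixed, and $k^*\asymp1/\epsilon+\log\log(1/\delta)$ uniformly over $\delta\le e^{-1/\epsilon}$.*

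**Comparison with previous bounds.** With batch sizes $t^{2a}$ and learning rates $t^b$, where $b<0<a$, the analysis of Wang et al. [2023] requires $\delta^{-2-1/a}$ atoms for online Sinkhorn. Compression of order $\zeta$ reduces this to $\delta^{-(a-b)/(a\zeta)}$. Their multidimensional scheme has $\zeta<1$ and is analysed for the quadratic cost.

The bias bound of Rigollet and Stromme [2022] lets one average over minibatches of size $O_\epsilon(1/\delta)$. For the quadratic cost in fixed dimension, Nyström approximations [Altschuler et al., 2019] and Sinkhorn coresets [Kokot and Luedtke, 2025] have polylogarithmic size, with an exponent that grows with the dimension.

The compression methods represent an entire function or measure, whereas our algorithm estimates quantities specified in advance. We know of no earlier lower bound on $k^*$ that grows as $\delta\to0$.

## 3 Tree Sinkhorn

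### 3.1 A tree expansion of the potentials

Call a function $F$ of one or two points *$q$-samplable* if some routine, depending only on $\epsilon$, returns an unbiased estimate of $F$ using $q$ registers besides those holding the arguments. The routine must leave the arguments intact, and its output and running time must be $O_\epsilon(1)$. Averaging repeated calls reduces the variance and needs no further registers.

A *plane tree* is a rooted tree in which the children of each node are ordered. Given a function $F_0$ and kernels $F_1,F_2,\dots$, define $u_t=F_0$ when $t$ is a single node, and
$$u_t=F_j(u_{t_1}\cdots u_{t_j})$$
when the root of $t$ has subtrees $t_1,\dots,t_j$.

**Proposition 2.** *There are $\tau=\tau(\epsilon)\in(0,1)$ and $O(1/\epsilon)$-samplable $w_0,F_0,F_1,F_2$, with $\kappa/4\le w_0\le2/\kappa$ and $|F_j|\le1/16$, such that the following holds. Set $F_j=\tau^{j-2}F_2$ for $j>2$, and let $u=\sum_tu_t$, summed over all plane trees. Then the sum converges absolutely and $w=w_0/(1-\tau u)$ solves (2).*

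**Sketch of proof.** The damped equation $m(s+Km)=1$ is a quadratic vector equation in the sense of Ajanki, Erdős and Krüger [2019], who also discuss its connection with matrix scaling. Its solution is a Stieltjes transform whose moments are sums over trees. Polynomial approximation therefore gives a warm start $w_0$ built from trees of size $e^{O(1/\epsilon)}$. A tree with $n$ vertices can be evaluated with about $\log_3n$ registers, so $w_0$ needs only $O(1/\epsilon)$ of them.

We then expand (2) around $w_0$. Inverting the linearised equation involves long paths, but a path needs only two registers. See Appendix A.2. ∎

### 3.2 The algorithm and its complexity

Taking logarithms in Proposition 2 gives
$$\log w=\log\frac2\kappa-\sum_{n\ge1}\frac1n\Big(1-\frac{\kappa w_0}2\Big)^n+\sum_{j\ge1}\sum_{t_1,\dots,t_j}\frac{\tau^j}{j}\,u_{t_1}\cdots u_{t_j}.\tag{3}$$
We sample this series term by term. Representing nonlinear equations by random trees is classical [McKean, 1975], and we allocate samples to terms as in multilevel Monte Carlo [Giles, 2008]. The memory saving comes from the order in which each tree is visited.

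Put $\rho=1-\kappa^2/16$. By averaging, we may assume that the estimates of each $F_j$ have root mean square at most $1/8$. Likewise, since $0\le1-\kappa w_0/2\le1-\kappa^2/8$, we may assume that the estimates of this function have root mean square at most $\rho$. Set
$$n_\delta=\Big\lceil\frac1{1-\rho}\log\frac{16}{(1-\rho)\delta}\Big\rceil,\qquad b_n=\Big\lceil\frac{256\,\rho^n}{(1-\rho)\delta^2}\Big\rceil .$$

> **Algorithm 1: Tree Sinkhorn**
>
> **Input:** streams from $\alpha$ and $\beta$, and $\epsilon,\delta$. **Set** $\Sigma=0$.
>
> **For** $n=1,\dots,n_\delta$, repeat $b_n$ times:
>
> 1. Draw $z\sim\mu$ and keep it during steps 2–4.
> 2. Let $X$ be $-1/n$ times a product of $n$ independent estimates of $1-\kappa w_0(z)/2$.
> 3. Draw $2n$ fair bits. If they do not form a balanced bracket word, set $Y=0$ and go to step 5. Otherwise they encode a list of $j$ plane trees with $n$ nodes in total. Make their roots the children of a vertex carrying $z$.
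> 4. Load an independent sample $z_i\sim\mu$ for each node $i$, in the order given by Lemma 6. When $i$ and its parent $i'$ are first stored together, estimate $F_l(z_{i'},z_i)$, where $l$ is the number of children of $i$. If $l=0$, estimate $F_0(z_{i'})$ instead. Let $Y$ be $4^n\tau^j/j$ times the product of these $n$ estimates.
> 5. $\Sigma\leftarrow\Sigma+(X+Y)/b_n$.
>
> **Returns:** $2\epsilon\,(\log(2/\kappa)+\Sigma)$.

**Theorem 3.** *Algorithm 1 estimates $\mathrm{OT}_\epsilon(\alpha,\beta)$ with root mean square error at most $\delta/2$. It uses $\log_3\Lambda+O(1/\epsilon)$ registers, $O_\epsilon(\Lambda^2)$ further bits, and $O_\epsilon(\delta^{-2})$ samples, cost evaluations and arithmetic operations.*

*The same bounds hold for estimating $f(z)$ at a given point $z$, in the normalisation fixed by Proposition 2. They also hold for $\int\varphi\,d\pi$, where $\pi$ is the optimal plan and $|\varphi|\le1$ can be evaluated on stored pairs.*

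The proof is in Appendix A.3. By Chebyshev's inequality, it gives the upper bound in Theorem 1. The rate $\delta^{-2}$ is optimal, because for $C(x,y)=x\in\{0,1\}$ the value is a Bernoulli mean.

## 4 Limits of compression

### 4.1 Hard instances

We use the parity gadgets of Cai, Fürer and Immerman [1992]. Fix $k\ge1$. Let $\mathcal T$ be the complete ternary tree with its leaves at level $0$ and its root at level $k$. Attach a further vertex $p$, the *probe*, above the root at level $k+1$.

Let $\chi=\pm1$. The *class* of a vertex $v$ consists of the points $(v,s)$, where $s$ assigns a sign $s_e$ to each edge at $v$, subject to
$$\prod_{e\ni v}s_e=1\quad(v\ne p),\qquad\prod_{e\ni p}s_e=\chi .$$
Thus each leaf and the probe have one point, and every other vertex has eight. Even levels belong to $\mathcal X$ and odd levels to $\mathcal Y$. Each side also has a *ground point*, which forms a class of its own.

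A *$k$-pair* consists of the two instances $\chi=\pm1$, with a common cost and common class masses, such that:

- the marginals are uniform on each class;
- the cost between two points depends only on their classes and, if these are joined by an edge $e$, on the product $s_es'_e$.

The *gap* of the pair is the absolute difference between its two values of $\mathrm{OT}_\epsilon$.

**Proposition 4.** *There is an absolute constant $c\ge1$ such that, for every $k\ge1$:*

1. *for every $\epsilon\le1$, some $k$-pair has gap at least $\epsilon\exp(-ck3^k)$;*
2. *for every $\epsilon\le1/(ck)$, some $k$-pair has gap at least $\exp(-ck)$.*

**Sketch of proof.** For (1), we perturb a constant cost by one parameter per edge. We compute the coefficient of the product of all the parameters, which changes sign with $\chi$, and use analyticity to turn it into a gap. For (2), we choose geometrically decreasing masses. The Sinkhorn equations then pass a signal of constant size from the leaves to the probe, losing $O(\epsilon)$ at each level. See Appendix A.4. ∎

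No $k$-register algorithm can distinguish the members of a $k$-pair (Lemma 9), and the lower bound in Theorem 1 follows in Appendix A.5. The argument combines the evasion strategy of Parsons [1978] with the usual sign-switching argument for these gadgets. Montacute and Shah [2022] describe the corresponding connection between pebble games and pathwidth.

### 4.2 Arbitrary encodings

A compression scheme need not keep its samples intact, so we also count memory in bits. Let $\mathcal X=\mathcal Y=\{0,1\}^d$.

An *$(S,T)$-algorithm* has at most $2^S$ states and runs for at most $T$ steps. It has free access to the step number and to a random seed. At each step it either requests a sample and sees all its bits, or queries $C$ at any pair of strings. It then updates its state arbitrarily.

**Theorem 5.** *Suppose $k_0\ge1$. If an $(S,T)$-algorithm estimates $\mathrm{OT}_\epsilon$ within $\delta$ with probability at least $2/3$ for all $\alpha,\beta$ and $C$, then*
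$$S\ge k_0\big(d-c_4\log(T/\delta)\big)$$
*for an absolute constant $c_4$.*

Fix $\epsilon$, let $d\ge\Lambda^2$, and allow time $T=\delta^{-a}$ for any fixed $a>2$. Theorems 3 and 5 show that the optimal memory is $(1+o(1))\,d\log_3\log(1/\delta)$ bits.

**Sketch of proof.** We give the points random names. An algorithm that later queries many of these names must have stored them, so its run behaves like that of a register algorithm. This is the *ex post facto* pebbling method of Dwork, Naor and Wee [2005]. See Appendix A.6. ∎

## 5 Conclusion and future work

For black-box costs, online entropic OT requires a doubly logarithmic number of stored points, and this minimum is compatible with the optimal sample rate.

Our construction makes the constant in $O_\epsilon(\delta^{-2})$ doubly exponential in $1/\epsilon$, so we make no claim of practical speed. Reducing it at the same memory is a natural next step. For fixed $\epsilon$, the bounds in Theorem 1 still differ by $O(\log\log\log(1/\delta))$. The order of $k^*$ when $\Lambda\ll1/\epsilon$ is also open. For unregularised OT, letting $\epsilon\to0$ in the instances of Proposition 4(2) shows that $\Omega(\Lambda)$ registers are necessary.

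## References

- Adar, T. and Fischer, E. (2023). Refining the adaptivity notion in the huge object model. arXiv:2306.16129.
- Ajanki, O., Erdős, L. and Krüger, T. (2019). Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261. arXiv:1506.05095.
- Altschuler, J., Bach, F., Rudi, A. and Niles-Weed, J. (2019). Massively scalable Sinkhorn distances via the Nyström method. *NeurIPS*.
- Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*.
- Dwork, C., Naor, M. and Wee, H. (2005). Pebbling and proofs of work. *CRYPTO*.
- Ellis, J., Sudborough, I. and Turner, J. (1994). The vertex separation and search number of a graph. *Inform. and Comput.* 113.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
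- Kokot, A. and Luedtke, A. (2025). Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.
- McKean, H. (1975). Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. *Comm. Pure Appl. Math.* 28.
- Mensch, A. and Peyré, G. (2020). Online Sinkhorn: optimal transport distances from sample streams. *NeurIPS*.
- Montacute, Y. and Shah, N. (2022). The pebble-relation comonad in finite model theory. *LICS*.
- Nutz, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.
- Parsons, T. (1978). Pursuit-evasion in a graph. In *Theory and Applications of Graphs*. Springer.
- Peyré, G. and Cuturi, M. (2019). Computational optimal transport. *Found. Trends Mach. Learn.* 11.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Rigollet, P. and Stromme, A. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.
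- Wang, F., Poon, C. and Shardlow, T. (2023). Compressed online Sinkhorn. arXiv:2310.05019.

## A Appendix

### A.1 Useful lemmas

The first lemma is the classical bound on the pathwidth of trees; see Ellis et al. [1994].

**Lemma 6.** *The vertices of an $n$-vertex tree can be loaded, once each, and discarded so that the endpoints of every edge are stored together at some time, and at most $\lceil\log_3n\rceil+1$ vertices are stored at once.*

*Proof.* The case $n=1$ is clear. For $n>1$, we first find a path $P$ whose removal leaves components of size at most $n/3$.

Call an edge *heavy* if both of its sides contain more than $n/3$ vertices. An edge lying between two heavy edges is heavy, and no vertex meets three heavy edges. So the heavy edges, if there are any, form a path, which we take as $P$. Otherwise let $P$ be a vertex whose removal leaves components of size at most $n/2$. In both cases, each remaining component is attached by a non-heavy edge whose other side has more than $n/3$ vertices. The component therefore has size at most $n/3$.

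Now move along $P$. While holding one of its vertices, process the attached components recursively, one after another. This adds one register to the inductive bound, and advancing along $P$ needs two registers. ∎

Linear combinations and pointwise products of $q$-samplable functions are $q$-samplable, since their routines can be run in succession on independent samples. Moreover,
$$N,\ r\text{ are }q\text{-samplable}\ \Longrightarrow\ \text{the kernel }N^j\text{ and the function }N^jr\text{ are }(q+2)\text{-samplable}\tag{4}$$
for $1\le j=O_\epsilon(1)$. To see this, draw the intermediate points in order and keep only two consecutive ones.

**Lemma 7 (warm start).** *Let $\eta=\eta(\epsilon)\in(0,1/2]$. There is an $O(\log\frac1{\kappa\eta})$-samplable function $w_0$ with*
$$\kappa/4\le w_0\le2/\kappa,\qquad0\le1-w_0Kw_0\le\eta .$$

*Proof.* The operator $K$ is symmetric and positivity preserving, and it has norm at most $1$ on bounded functions. For such operators, Theorem 2.1 of Ajanki et al. [2019] provides symmetric probability measures $\nu_z$ on $[-2,2]$, measurable in $z$, such that
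$$G_\zeta(z)=\int\frac{d\nu_z(x)}{x-\zeta}\quad\text{solves}\quad-\frac1{G_\zeta}=\zeta+KG_\zeta\qquad(\operatorname{Im}\zeta>0).$$

Put $a_n(z)=\int x^{2n}d\nu_z(x)$. Expanding the equation at $\zeta=\infty$ gives
$$a_0=1,\qquad a_{n+1}=\sum_{i+j=n}a_i\,Ka_j .$$
Hence $a_n(z)$ is a sum over plane trees with $n$ edges. Each term is the expected product of $K$ over the edges, with $z$ at the root and independent samples from $\mu$ elsewhere. By Lemma 6, $a_n$ is $(\lceil\log_3(n+1)\rceil+1)$-samplable whenever $n=O_\epsilon(1)$.

Take $s=\kappa\eta/4$ and $\zeta=is$. Then
$$m(z)=\int\frac{s}{s^2+x^2}\,d\nu_z(x)>0\quad\text{satisfies}\quad m\,(s+Km)=1 .$$
By (1), $m$ has the same mean $\bar m$ under $\alpha$ and $\beta$. Thus $\kappa\bar m\le Km\le\bar m$, and
$$\frac1{1+\bar m}\le m\le\frac1{\kappa\bar m}.$$
Integrating gives $1/2\le\bar m\le\kappa^{-1/2}$, so $\kappa/2\le m\le2/\kappa$. In particular, $1-\eta/2\le mKm\le1$.

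Let $D=\lceil16/(s^2\eta)\rceil$ and define
$$w_0(z)=\int\frac{s}{s^2+x^2}\Big(1-\Big(\frac{4-x^2}{4+s^2}\Big)^D\Big)\,d\nu_z(x).$$
The integrand is a polynomial in $x^2$ of degree $D-1$. So $w_0$ is a linear combination of $a_0,\dots,a_{D-1}$ with coefficients depending only on $\epsilon$, and it is $O(\log D)$-samplable. Since $(1+s^2/4)^{-D}\le\eta/4$, we have $(1-\eta/4)m\le w_0\le m$. The stated bounds follow. ∎

**Lemma 8 (Parsons).** *Let $S_1,\dots,S_T$ be sets of at most $k$ vertices of the complete ternary tree of height $k$. There are vertices $\xi_t\notin S_t$ such that the path from $\xi_t$ to $\xi_{t+1}$ avoids $S_t\cap S_{t+1}$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, call a time $t$ *critical* for one of the three branches at the root if that branch contains $k$ elements of $S_t$. A time is critical for at most one branch.

Cut $\{1,\dots,T\}$ at the critical times into blocks that share their endpoints. For each block, choose a branch for which neither endpoint is critical. This branch contains at most $k-1$ elements of $S_t$ throughout the block, so induction provides a sequence of vertices inside it.

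At a shared endpoint $t$, the two proposed vertices both lie outside the critical branch, which contains all of $S_t$. They are therefore joined by a path avoiding $S_t$. Keeping the first of them as $\xi_t$ joins the two sequences. ∎

**Lemma 9 (indistinguishability).** *Consider a $k$-pair. Let $z_1,\dots,z_l$ be independent samples, each from a prescribed side. Let $I_1,\dots,I_l$ be nonempty finite intervals of integer times, with no time in more than $k$ of them. Then the joint law of the costs between all opposite-side points $z_i,z_j$ with $I_i\cap I_j\ne\emptyset$ does not depend on $\chi$.*

*Proof.* Condition on the classes $v_i$ of the samples, whose law does not depend on $\chi$. Apply Lemma 8 to $S_t=\{v_i:t\in I_i\}\cap\mathcal T$. Set $\lambda_t(e)=-1$ if the edge $e$ lies on the path from $p$ to $\xi_t$, and $\lambda_t(e)=1$ otherwise.

The signs $\lambda_t$ and $\lambda_{t+1}$ differ exactly on the path from $\xi_t$ to $\xi_{t+1}$. This path avoids $v_i$ whenever $t,t+1\in I_i$. So, on the edges at $v_i$, the signs $\lambda_t$ are constant over $t\in I_i$. Multiply the signs of $z_i$ by them, leaving ground points unchanged.

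If $v_i\in\mathcal T$, then $v_i\ne\xi_t$, so either zero or two of its signs change. If $v_i=p$, its single sign changes. The transformation therefore maps independent uniform points of the classes for $\chi$ to independent uniform points of the classes for $-\chi$.

If $t\in I_i\cap I_j$ and an edge $e$ joins the two classes, both signs on $e$ are multiplied by $\lambda_t(e)$. Their product is unchanged, and hence so is the cost. ∎

### A.2 Proof of Proposition 2

Define
$$\gamma=\frac{\kappa^3}{16},\quad B=\frac9{\kappa^2},\quad L=1+B+\frac{B^2}\gamma,\quad\tau=\frac1{16LB},\quad\eta=\frac\tau{16L}.$$
Since $\log(1/\eta)=O(1/\epsilon)$, the function $w_0$ of Lemma 7 is $O(1/\epsilon)$-samplable. Put
$$W(z,z')=w_0(z)K(z,z')w_0(z'),\qquad r=1-W1,\qquad N(z,z')=W(z,z')+\sigma(z)\sigma(z').$$
Then $0\le r\le\eta$ and $|N|\le B$.

**The spectrum of $N$.** The kernel $W$ is symmetric and nonnegative with $W1\le1$, so its norm on $L^2(\mu)$ is at most $1$. Hence $N\le2I$.

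For real $\phi\in L^2(\mu)$, write $a=\int\phi\,d\alpha$ and $b=\int\phi\,d\beta$. Using $W1\le1$ and $W(x,y)\ge\kappa^3/8$,
$$\langle\phi,(I+W)\phi\rangle\ge\frac14\iint W(x,y)\big(\phi(x)+\phi(y)\big)^2d\alpha\,d\beta\ge\gamma\big(\|\phi\|_2^2+ab\big).$$
Also, $\langle\sigma,\phi\rangle^2=(a-b)^2/4\ge-\gamma ab$. Adding these inequalities shows that the spectrum of $N$ lies in $[-1+\gamma,2]$.

**An approximate inverse.** Choose $J$ with $B^2(1-\gamma/3)^J\le1/16$. Define the polynomials
$$E(x)=\Big(\frac{2-x}3\Big)^J,\qquad H(x)=\frac{1-E(x)}{1+x},$$
and the operators
$$M=N\,E(N)\,N,\qquad Q=I-N+N\,H(N)\,N .$$
Direct multiplication gives $Q(I+N)=(I+N)Q=I-M$.

For a bounded operator $U$ on $L^2(\mu)$, the kernel of $NUN$ is $\langle N(z,\cdot),UN(\cdot,z')\rangle$, which is bounded by $B^2\|U\|$. On the spectrum of $N$ we have $0\le E\le(1-\gamma/3)^J$ and $0\le H\le1/\gamma$. Consequently $|M(z,z')|\le1/16$, and $Q$ has norm at most $L$ on bounded functions. It is injective there, because $I-M$ is.

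Set
$$F_0=Qr/\tau,\qquad F_1=M,\qquad F_2=-\tau QN .$$
All three are bounded by $1/16$. By (4) they are $O(1/\epsilon)$-samplable, since $M$ and $QN$ are polynomials in $N$ without constant term.

**Summing the series.** There are at most $4^{n-1}$ plane trees with $n$ nodes, and each has $|u_t|\le16^{-n}$. The series for $u$ therefore converges absolutely, with $|u|\le1/12$. Grouping the trees by the degree of the root gives
$$u=F_0+\sum_{j\ge1}F_j(u^j).$$
For $h=\tau u$ this reads $(I-M)h=Qr-QN\sum_{j\ge2}h^j$. Since $I-M=Q(I+N)$ and $Q$ is injective,
$$h+N\frac h{1-h}=r .$$
Equivalently,
$$W\frac1{1-h}=1-h-c_0\sigma,\qquad\text{where }c_0=\int\frac{\sigma h}{1-h}\,d\mu .$$

Multiply by $\sigma/(1-h)$ and integrate. The left side vanishes by (1), and the right side becomes $-c_0\int(1-h)^{-1}d\mu$. Hence $c_0=0$, and the last display is (2) for $w=w_0/(1-h)$. ∎

### A.3 Proof of Theorem 3

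**Error.** Let $\ell_n(z)$ be the $n$th term of the first series in (3), including its minus sign, plus all terms of the second series with $n$ nodes in total. Balanced bracket words of length $2n$ are in bijection with lists of plane trees with $n$ nodes. Thus $\mathbb E[X+Y\mid z]=\ell_n(z)$.

Given the points at the nodes, the estimated factors are independent. Uniformly in $z$, we therefore have
$$\|X\|_2\le\rho^n,\qquad\|Y\|_2\le4^n8^{-n}\le\rho^n .$$
The bias of $\Sigma$ is at most $\sum_{n>n_\delta}2\rho^n\le\delta/8$, and its variance is at most $\sum_n4\rho^{2n}/b_n\le\delta^2/64$. By (F1), the output has root mean square error at most $\sqrt2\,\delta/4$.

**Registers.** We need one register for $z$, at most $\lceil\log_3(n_\delta+1)\rceil+1$ for the tree, and $O(1/\epsilon)$ for the factor being estimated. Since $\log_3(n_\delta+1)\le\log_3\Lambda+O(1/\epsilon)$, the total is as claimed.

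**Time and bits.** The order in Lemma 6 can be computed with $O(n^2)$ operations and bits. The total work is therefore $O_\epsilon(\sum_{n\le n_\delta}n^2b_n)=O_\epsilon(\delta^{-2})$.

Apart from the tree and its order, we store $O_\epsilon(1)$ numbers. Each product has $O_\epsilon(\Lambda)$ factors of size $O_\epsilon(1)$, so rounding errors grow by a factor of at most $\delta^{-O_\epsilon(1)}$. Using $O_\epsilon(\Lambda)$ bits per number keeps the total error below $\delta/2$.

**Other outputs.** To estimate $f(z)$, keep the given point in step 1 and halve the output.

For the plan, write
$$\int\varphi\,d\pi=\iint\varphi\,e^{-C/\epsilon}\,w(x)w(y)\,d\alpha\,d\beta,\qquad w=w_0\sum_{j\ge0}\tau^ju^j.$$
Keep a fresh pair $(x,y)$ and estimate the two series one after the other as in steps 3–4, with weight $\tau^j$ in place of $\tau^j/j$. The terms with $n\ge0$ nodes in total then have an unbiased estimate with root mean square $O_\epsilon((n+1)2^{-n})=O_\epsilon(\rho^n)$. The same analysis applies with different constants. ∎

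### A.4 Proof of Proposition 4

Including the edge to $p$, there are $n=(3^{k+1}-1)/2$ edges. For $v\in\mathcal T$, let $e(v)$ be the edge to its parent.

#### Part (1)

Give the class of every vertex mass $m=1/(n+1)$ under its marginal, and put the remaining mass on the ground points. For parameters $\theta=(\theta_e)$, let $A(z,z')=\theta_es_es'_e$ if the two classes are joined by $e$, and let $A=0$ otherwise. For small real $\theta$, use the cost
$$C=\epsilon\big(\tfrac12-\log(1+A)\big)\in[0,1].$$
In this part, $Aa(z)$ denotes the integral of $A(z,\cdot)\,a$ against the marginal on the side opposite to $z$.

**Analyticity.** Let the $\theta_e$ be complex with $|\theta_e|<R$, where $R\le1/40$ is a small absolute constant. Consider the map sending $a$ to $(1+Aa)^{-1}$, normalised to have mean $1$ on each side. On the ball $\|a-1\|_\infty\le1/2$, its values are $1+O(R)$ and its Lipschitz constant is $O(R)$. Its iterates starting from $1$ therefore converge uniformly to a fixed point that is holomorphic in $\theta$:
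$$a=\frac1{Z\,(1+Aa)}.\tag{5}$$
The normalising constant $Z$ is the same on both sides, because integrating $a(1+Aa)$ over either side gives $1+\iint a(x)A(x,y)a(y)\,d\alpha\,d\beta$. At $\theta=0$ we have $a=Z=1$.

For small $R$, the function
$$V_\chi(\theta)=\log Z+\int\log a\,d\alpha+\int\log a\,d\beta$$
is holomorphic and bounded by $1$. For real $\theta$, (5) and (F1) show that the optimal plan has density $Za(x)a(y)(1+A(x,y))$ and that $\mathrm{OT}_\epsilon=\epsilon(\frac12+V_\chi)$.

**One Taylor coefficient.** Write $\equiv$ for equality of power series modulo the ideal generated by all the $\theta_e^2$. For $v\in\mathcal T$, put
$$y_v=\theta_{e(v)}\int_{\text{class of }v}s_{e(v)}\,a ,$$
where the integral is against the marginal. Note that $y_v^2\equiv0$.

For a leaf, $y_v=m\,\theta_{e(v)}\,a(v)$. If $v$ has children $v_1,v_2,v_3$, the signs $s_1,s_2,s_3$ on the edges to them are independent and uniform, and $s_{e(v)}=s_1s_2s_3$. The parent's contribution to $Aa$ is divisible by $\theta_{e(v)}$, so it drops out of $y_v$. By (5),
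$$y_v\equiv\frac{m\,\theta_{e(v)}}Z\,\mathbb E_s\frac{s_1s_2s_3}{1+\sum_is_iy_{v_i}}\equiv-\frac{6m}Z\,\theta_{e(v)}\,y_{v_1}y_{v_2}y_{v_3}.$$
A series that multiplies $\prod_e\theta_e$ can be replaced by its constant term. At the root $o$ we thus obtain $y_o\equiv(-6)^{n'}m^n\prod_e\theta_e$, where $n'$ is the number of non-leaf vertices of $\mathcal T$.

By (F3),
$$\theta_{e(o)}\frac{\partial V_\chi}{\partial\theta_{e(o)}}=-Z\,y_o\,\chi\,m\,a(p).$$
So the coefficient of $\prod_e\theta_e$ in $V_\chi$ is $-\chi(-6)^{n'}m^{n+1}$.

**From the coefficient to a gap.** For independent uniform signs $\omega=(\omega_e)$, define
$$\Delta(t)=\tfrac12\,\mathbb E_\omega\Big[(V_+-V_-)(t\omega)\prod_e\omega_e\Big].$$
This function is holomorphic and bounded by $1$ on $|t|<R$. The averaging retains only the monomials in which every exponent is odd. Hence the coefficient of $t^n$ has modulus at least $m^{n+1}$.

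Let $g$ be the maximum of $|\Delta|$ on $[-R/4,R/4]$. The two-constants theorem [Ransford, 1995, §4.3], applied to the disc with this segment removed, gives an absolute $\vartheta\in(0,1)$ such that $|\Delta|\le g^\vartheta$ on $|t|=R/2$. Cauchy's estimate now yields
$$m^{n+1}\le(2/R)^n g^\vartheta,\qquad\text{so}\qquad g\ge\exp(-ck3^k).$$
Some real $\theta=t\omega$ therefore gives a gap of at least $\epsilon g$. ∎

**Remark.** Part (1) also holds for a squared Euclidean cost in $\mathbb R^{2n}$. On classes joined by $e$, write $C=\epsilon/2+a_e+b_es_es_e'$, where $|a_e|,|b_e|\le2R$. Assign two coordinates to each edge. For an edge $e$ at its class, give a point of $\mathcal X$ the coordinates $\frac14(1,s_e)$ and a point of $\mathcal Y$ the coordinates $-2(a_e,b_es_e)$. Set all other coordinates to zero. Then
$$\|x-y\|^2=\|x\|^2+\|y\|^2+C(x,y)-\epsilon/2\le1 .$$
The norms depend only on the classes, so this is a $k$-pair with the same gap.

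#### Part (2)

Give each point at level $j\le k$ mass $M_j=3^{-k}64^{-j-1}$, and give the probe mass $t\in(0,M_{k+1}]$. These masses sum to at most $1/4$, so each ground point has mass at least $3/4$. Define the cost as follows.

| Pair of points | Cost |
|---|---|
| ground and ground, or ground and leaf | $0$ |
| ground and any other point | $1/3$ |
| classes joined by an edge $e$ | $\frac16\mathbf 1[s_e\ne s'_e]$ |
| all other pairs | $1$ |

We assume throughout that $k\epsilon$ is below a sufficiently small absolute constant.

**The limiting recursion.** Put $\phi^0=0$ on the leaves. At higher levels, put
$$\phi^0(z)=\min_{z'}\big(C(z,z')-\phi^0(z')\big),$$
where $z'$ ranges over the child classes of $z$. For a vertex $v$ at level $j\le k$ and a sign $b$, let
$$D_j(b)=\min_{z'\in\text{class of }v}\Big(\tfrac16\mathbf 1[s'_{e(v)}\ne b]-\phi^0(z')\Big).$$
Then $D_0(+)=0$ and $D_0(-)=1/6$. For $1\le j\le k$, we have $\phi^0(v,s)=\min_iD_{j-1}(s_i)$.

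We claim that the maximum of $\phi^0(v,s)$ subject to $s_1s_2s_3=b$ is $D_{j-1}(b)$. The constraint forces some $s_i$ to equal $b$, which gives the upper bound, and $(b,b,b)$ attains it. Since the two values of $D_{j-1}$ differ by $1/6$, it follows inductively that $D_j=-D_{j-1}$. Hence
$$|\phi^0|\le1/6,\qquad\phi^0(p)=(-1)^kD_0(\chi).\tag{6}$$

**Preliminary bounds.** Normalise $f$ to take the same value at both ground points. The optimal plan puts mass between $1/2$ and $1$ on this pair, so that value has modulus at most $\epsilon$.

For a non-ground point $z$, define its *share* at a point $z'$ on the opposite side as
$$P(z,z')=\operatorname{mass}(z')\,e^{(f(z)+f(z')-C(z,z'))/\epsilon}.$$
This is the fraction of the mass of $z$ that the plan pairs with $z'$, so the shares sum to $1$. We record three consequences.

- The ground share is at most $1$, so $f(z)\le1/3+2\epsilon$.
- The total share on pairs of cost $1$ is therefore at most $e^{4-1/(3\epsilon)}\le1/8$.
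- For $z$ at level $j\le k$, the total share at the parent class is at most $8M_{j+1}/M_j=1/8$, by the marginal constraint on that class.

In particular, a leaf has ground share at least $3/4$, which gives $|f|\le2\epsilon$ on the leaves.

**Propagation.** At level $j$, put $\phi=f+\frac\epsilon2\log M_j$, so that $\phi-f=O(k\epsilon)$. We prove by induction that
$$|\phi-\phi^0|\le c'k\epsilon+6j\epsilon\quad\text{at level }j,\tag{7}$$
where the absolute constant $c'$ is chosen so that (7) holds on the leaves.

Let $z$ have level $j\ge1$. Put $\psi(z)=\min_{z'}(C(z,z')-\phi(z'))$, the minimum being over the at most $24$ points of its child classes. For these points,
$$P(z,z')=8\,e^{(\phi(z)+\phi(z')-C(z,z'))/\epsilon}.$$
Their total share thus lies between $8e^{(\phi(z)-\psi(z))/\epsilon}$ and $192e^{(\phi(z)-\psi(z))/\epsilon}$.

This total is at most $1$, so $\phi(z)\le\psi(z)$. By induction and (6), $f(z)\le1/6+O(k\epsilon)\le1/4$. The ground share of $z$ is then at most $e^{1-1/(12\epsilon)}\le1/8$.

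The child classes consequently receive a share of at least $1/2$, which gives $\phi(z)\ge\psi(z)-\epsilon\log384\ge\psi(z)-6\epsilon$. Since $|\psi(z)-\phi^0(z)|$ is at most the error at level $j-1$, this proves (7).

**The gap.** As $t$ varies, mass moves between the probe and the ground point on its side. By (F2), (6) and (7), the value is a continuous convex function of $t\in[0,M_{k+1}]$ with subgradient
$$(-1)^kD_0(\chi)+O(k\epsilon).$$
The two instances coincide at $t=0$. Integrating up to $t=M_{k+1}$ gives a gap of at least $M_{k+1}/12\ge e^{-ck}$. ∎

### A.5 Proof of Theorem 1

It remains to prove the lower bound, and we may assume $k=k_0\ge1$. Take $c_1=1/(2c)$, with $c$ from Proposition 4. For large $c_2$ we have $k\le c_1\Lambda$, and hence $3^k\le1/\delta$. We claim that some $k$-pair has gap greater than $4\delta$.

If $k\le c_1/\epsilon$, Proposition 4(2) gives a gap of at least $\sqrt\delta>4\delta$.

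Otherwise $1/\epsilon<\Lambda$ and $k\le\log_3\Lambda-\log_3\log\Lambda-c_2$. It follows that $k3^k\le3^{-c_2}\Lambda$ and $\Lambda\ge3^{c_2}$. For large $c_2$, Proposition 4(1) gives a gap of at least $\sqrt\delta/\Lambda>4\delta$. This proves the claim.

Run a $k$-register algorithm on this pair and fix its random seed. A complete transcript determines the sides sampled, the time interval for which each sample is stored, and the pairs queried. Its probability is the probability that those pairs have the recorded costs. By Lemma 9, this does not depend on $\chi$.

There are countably many transcripts, so the output has the same law on both instances. It cannot lie in each of two disjoint intervals with probability at least $2/3$. Hence $k^*>k_0$. The last two assertions of the theorem follow, using also $k^*\ge1$. ∎

### A.6 Proof of Theorem 5

Take $k=k_0$ and the pair from Appendix A.5. It has $O(1/\delta)$ points and gap greater than $4\delta$. Suppose that $S<k(d-c_4\log(T/\delta))$. In particular, $d>c_4\log(T/\delta)$.

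**Random instances.** Let $l=\lceil c'T^2/\delta^3\rceil$, with $c'$ a large absolute constant. Take $l$ indices on each side, and give each index an independent *label* drawn from the corresponding marginal of instance $\chi$. Independently, give the $2l$ indices distinct uniformly random *names* in $\{0,1\}^d$.

The new marginals are uniform on the names of each side. The cost between a name from the first side and a name from the second is the cost between their labels. All other costs are zero.

The new OT value equals that of the empirical distributions of the labels. Their expected total variation errors are $O((\delta l)^{-1/2})$. By (F2), the new value is within $\delta$ of the original with probability at least $0.99$. The output of the algorithm is thus within $2\delta$ of the original value with probability at least $0.65$. Its laws for $\chi=\pm1$ must therefore be at total variation distance at least $0.3$.

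**Few names can be recovered from a state.** Draw in advance the index that each side would supply at each step. With probability at least $0.99$, these indices are all distinct. Fix them, along with the labels and the seed.

Consider the run that starts at a fixed step in a fixed state. Say that it *guesses* a name if the name first appears in this run in a query, rather than as a sample. Reveal names as they are sampled, and for each queried string reveal whether it is a name and, if so, of which index. At most $2T$ strings are examined, and the unrevealed names remain uniform among the other strings. Each examined string is therefore a guess with conditional probability at most
$$\frac{2l}{2^d-2T}\le4l\,2^{-d}.$$
With $q=8Tl\,2^{-d}$, the run makes $j$ or more guesses with probability at most $q^j$.

For large $c_4$, our assumption gives $2^Sq^k\le1$ and $(T+1)q\le0.01$. By a union bound, outside an event of probability at most $q+T2^Sq^{k+1}\le0.01$, both of the following hold:

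- the actual run makes no guesses;
- no run from any step and any state makes more than $k$ guesses.

**Reduction to Lemma 9.** To each name queried in the actual run, associate the interval from its first query to its last. Call a transcript *narrow* if no step belongs to more than $k$ of these intervals.

Suppose that the supplied indices are distinct and the two properties above hold. If the interval of a name contains step $t$, that name was sampled before $t$, is never sampled again, and is queried at or after $t$. It is therefore guessed by the run that starts from the actual state at step $t$. There are at most $k$ such names. Hence the transcript is narrow with probability at least $0.98$, for either $\chi$.

Finally, condition on the names, the supplied indices and the seed, all of which are independent of the labels and of $\chi$. By Lemma 9, each narrow transcript has the same conditional probability for $\chi=1$ and $\chi=-1$. The two output laws are thus at total variation distance at most $0.02$, which contradicts the lower bound $0.3$. ∎
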